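# ON THE BEST LOCAL RATE OF PARAMETER-ADJUSTING LEVENBERG-MARQUARDT METHODS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask how much the Levenberg-Marquardt (LM) method can gain by adjusting its parameter near a nondegenerate minimizer with nonzero residual. Let $\kappa$ bound the condition number of the Gauss-Newton matrix, and let $s>1$ bound the second-order term of the Hessian relative to this matrix. We prove that, in the worst case over problems of all dimensions, every parameter rule needs at least order $\kappa^{\gamma}$ iterations per digit, where $\gamma\in(0,1/2)$ solves $s^{\gamma}\cos\pi\gamma=1$. A cycle of parameters attains this order when the two terms of the Hessian commute. Without commutativity, we construct cycles with exponent $3/4$ and, as $s\downarrow1$ with a fixed relative lower bound on the Hessian, with an exponent of the optimal order $s-1$. The cycles use the spectral bounds and have no acceptance test. For $s>\sqrt2$, the ratio-based rules of Qi, Xiao and Zhang can need order $\kappa$ iterations per digit.

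*2020 Mathematics Subject Classification.* Primary: 90C30, 65K05.

*Key words and phrases.* Nonlinear least squares, Levenberg-Marquardt method, parameter choice, lower bound, acceleration.

## 1. Introduction.

Consider a system $F(x)=0$, where $F:\mathbb R^n\to\mathbb R^m$ is twice continuously differentiable with Jacobian $JF$, and put
$$f(x)=\tfrac12\|F(x)\|^2,\qquad B(x)=JF(x)^TJF(x).$$
The Levenberg-Marquardt method [9, 10] moves from $x_k$ by the step
$$p_k=-[B(x_k)+\mu_kI]^{-1}\nabla f(x_k).\tag{1}$$
Many rules for $\mu_k$ are in use. Moré [11] determined it from a trust region. Yamashita and Fukushima [17] and Fan and Yuan [5] took a power of $\|F(x_k)\|$, which gives quadratic convergence to a zero under a local error bound. Qi, Xiao and Zhang [12] studied two parameter-adjusting methods, PALM and MPALM, in which a ratio test decides whether $\mu_k$ is halved, kept or quadrupled. Their analysis concerns convergence to stationarity, and they closed by asking about local rates and acceleration.

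A stationary point need not be a zero of $F$. If the residual there is large, the parameter cannot simply be sent to zero. This paper asks how much can then be gained by continuing to adjust it.

Let $x^*$ be a stationary point of $f$, and write
$$B=B(x^*),\qquad S=\sum_{i=1}^mF_i(x^*)\nabla^2F_i(x^*),\qquad H=\nabla^2f(x^*)=B+S.$$
Suppose that $B$ has condition number at most $\kappa$ and that $aB\preceq H\preceq(1+s)B$ with $0<a\le1$. For $s<1$, the Gauss-Newton choice $\mu_k=0$ converges locally with factor at most $\max[s,1-a]$, whatever $\kappa$ is; see [13, 4]. Local linear convergence of LM methods at nonzero residuals, under conditions on the size of the residual, is proved in [4, 2, 3]. The recent estimate of Yudin and Gasnikov [19] for a positive residual gives an iteration count that is linear in a condition number. We study the range $s>1$, where the Gauss-Newton method can be unstable. We know of no earlier result on the best rate that the choice of $\mu_k$ can give in this range.

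The answer involves the number $\gamma=\gamma(s)$ defined by
$$s^{\gamma}\cos\pi\gamma=1,\qquad 0<\gamma<\tfrac12.\tag{2}$$
It exists and is unique, because $\gamma\ln s+\ln\cos\pi\gamma$ is strictly concave, vanishes at $0$ with positive slope, and tends to $-\infty$ at $1/2$. For example, $\gamma(4)=1/4$ and $\gamma(8)=1/3$. Moreover $\gamma(s)\sim2(s-1)/\pi^2$ as $s\downarrow1$, and $\gamma(s)\to1/2$ as $s\to\infty$.

Our results, with $a$ and $s$ fixed, are as follows. First, no rule for $\mu_k$ guarantees fewer than order $\kappa^\gamma$ iterations per digit in all dimensions, even if it knows $F$ completely. This separates the LM method from the damped Gauss-Newton step $-tB(x_k)^{-1}\nabla f(x_k)$, whose factor for $t=2/(1+s+a)$ is at most $(1+s-a)/(1+s+a)$. In particular, the result does not follow from an oracle lower bound. Second, the exponent $\gamma$ is exact on the problems with $BS=SB$. Third, on general problems the exponent $\min[3/4,\,240(s-1)/a]$ is attainable. By comparison, a constant parameter can need order $\kappa$ iterations per digit, and so can PALM and MPALM when $s>\sqrt2$.

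Two classical problems are limiting cases. For $S=B$, the error factors of (1) are those of the ADI iteration, where optimal shifts give order $\ln\kappa$ [15]. For $B=0$, the step is a gradient step, and Young's Chebyshev stepsizes give the exponent $1/2$ [18]. The generalized ADI problem [8] allows the zeros and poles of the error function to be chosen separately, whereas here one parameter fixes both a zero and a pole. We treat this problem by the usual method of logarithmic potentials [14].

The recursive form of our general cycles is borrowed from the silver stepsizes of Altschuler and Parrilo [1] and the composition of schedules in [6]. The silver exponent $0.7864\ldots$ is optimal for predetermined gradient stepsizes on smooth strongly convex functions [7]. Those results do not cover the matrix steps (1), and our smaller exponent $3/4$ is a local one.

Section 2 linearizes the iteration and examines PALM and MPALM. Section 3 proves the lower bound, and Section 4 attains it in the commuting case. General problems are treated in Section 5.

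## 2. Parameter-adjusting LM methods near a minimizer.

Multiplying $F$ by a constant only rescales the parameters in (1), so we may normalize $B$.

**Assumption 1.** The numbers $0<a\le1<s$ and $\kappa\ge2$ are given, $\nabla f(x^*)=0$, and
$$\kappa^{-1}I\preceq B\preceq I,\qquad aB\preceq H\preceq(1+s)B.$$

We measure the error by $z=H^{1/2}(x-x^*)$, so that $f(x)-f(x^*)\sim\frac12\|z\|^2$. Define
$$A=H^{-1/2}BH^{-1/2},\quad X=H^{-1},\quad M_\mu=(A+\mu X)^{-1},\quad T_\mu=I-M_\mu.$$
We allow $\mu=\infty$, which stands for a null step, with $T_\infty=I$. Assumption 1 gives
$$(1+s)^{-1}I\preceq A\preceq a^{-1}I,\qquad 0\prec X\preceq(\kappa/a)I,\qquad \|T_\mu\|\le s.\tag{3}$$
If $BS=SB$, there is a common orthonormal eigenbasis. On a basis vector, $B$ and $S$ have eigenvalues $\beta\in[1/\kappa,1]$ and $t\beta$ with $t\in[a-1,s]$, and $T_\mu$ has the eigenvalue
$$\frac{\mu-t\beta}{\mu+\beta}.\tag{4}$$

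All our upper bounds concern the following method.

**Algorithm 1 (cyclic LM).** Given $x_0$ and a list $\mathcal L=(\lambda_1,\dots,\lambda_N)$ of positive numbers:

for $k=0,1,2,\dots$

&emsp;Set $\mu_k=\lambda_{1+(k\bmod N)}$ and obtain $p_k$ from (1);

&emsp;Set $x_{k+1}=x_k+p_k$;

end (for).

We write $T(\mathcal L)=T_{\lambda_N}\cdots T_{\lambda_1}$.

**Lemma 2.1.** *Under Assumption 1, a step (1) with parameter $\mu$ maps $z$ to $T_\mu z+o(\|z\|)$, uniformly in $\mu\in[0,\infty]$. If $\|T(\mathcal L)\|<1$, then Algorithm 1 converges to $x^*$ from every sufficiently close $x_0$, and*
$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\|T(\mathcal L)\|^{1/N}.$$

**Proof.** We have $\nabla f(x)=H(x-x^*)+o(\|x-x^*\|)$. For $x$ near $x^*$ and all $\mu\ge0$, the matrix $[B(x)+\mu I]^{-1}$ has norm at most $2\kappa$ and differs from $[B+\mu I]^{-1}$ by at most $2\kappa^2\|B(x)-B\|$. This proves the first claim. A full cycle therefore maps $z$ to $T(\mathcal L)z+o(\|z\|)$, and its intermediate errors are $O(\|z\|)$. The second claim follows. $\square$

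To see what existing rules achieve, let $\epsilon=1/\kappa$ and consider
$$F(u,v)=\big(u,\ \sqrt\epsilon\,v,\ 1+\tfrac s2u^2\big).\tag{5}$$
Here $f$ is strongly convex, $x^*=0$, $B=\operatorname{diag}(1,\epsilon)$ and $S=\operatorname{diag}(s,0)$. By (4), a constant parameter is unstable in $u$ if $\mu<(s-1)/2$. Otherwise its factor in $v$ is at least $1-2/((s-1)\kappa)$.

PALM [12] computes the step (1) and the ratio
$$\rho_k=\frac{f(x_k)-f(x_k+p_k)}{-\nabla f(x_k)^Tp_k-\frac12p_k^TB(x_k)p_k}.$$
It accepts the step if $\rho_k>\eta$, where $\eta\in[0,1/4)$. The next parameter is $4\mu_k$ if $\rho_k<1/4$, $\mu_k/2$ if $\rho_k>3/4$, and $\mu_k$ otherwise. MPALM uses $\mu_k\|F(x_k)\|$ in place of $\mu_k$ in (1).

**Theorem 2.2.** *Let $s>\sqrt2$, and suppose that $s/\mu_0$ is not an integer power of $2$. There is $K=K(s,\mu_0)$ such that, for every $\kappa\ge2$ and almost every $x_0$, PALM and MPALM applied to (5) satisfy*
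$$\liminf_{k\to\infty}\|x_k\|^{1/k}\ge1-K/\kappa.$$

**Proof.** An accepted step with parameter $\lambda$ in (1) is
$$u\mapsto\frac{\lambda-s+s^2u^2/2}{\lambda+1+s^2u^2}\,u,\qquad v\mapsto\frac{\lambda}{\lambda+\epsilon}\,v.\tag{6}$$
For each finite sequence of decisions of the method, $u_k$ is an analytic function of $x_0$, and it is nonzero when $|u_0|$ is large. Hence, for almost every $x_0$, we have $u_kv_k\ne0$ for all $k$. Since $f(x_k)$ is nonincreasing, either $x_k$ stays away from $0$ or $x_k\to0$, and we may assume the latter. Then $\lambda=(1+o(1))\mu_k$ for both methods. By (6), it suffices to bound $\liminf\mu_k$ from below by a positive number depending only on $s$ and $\mu_0$.

Write $p_k=(p_u,p_v)$. Twice the predicted reduction equals $(1+s^2u_k^2+2\lambda)p_u^2+(\epsilon+2\lambda)p_v^2$. It exceeds twice the actual reduction by $(s+o(1))p_u^2$. Thus
$$1-\rho_k=\frac{s+o(1)}{1+2\mu_k+W_k},\qquad W_k=h(\mu_k)\left[\frac{(1+\mu_k)\epsilon v_k}{(1+s)u_k}\right]^2,\tag{7}$$
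where $h(\mu)=(\epsilon+2\mu)/(\epsilon+\mu)^2$. From now on $k$ is large. By (7), a parameter $\mu_k\ge2s$ is halved, so eventually $\mu_k<8s$. Since $h(\mu)$ decreases and $\mu h(\mu)$ increases, (6) gives
$$\frac{W_{k+1}}{W_k}\le(1+o(1))\begin{cases}2(1+\mu_k)^2/(s-\mu_k)^2,&\rho_k>3/4,\\ (1+4\mu_k)^2/(s-\mu_k)^2,&\eta<\rho_k\le3/4,\\ (1+4\mu_k)^2,&\rho_k\le\eta.\end{cases}\tag{8}$$
All $\mu_k$ lie in $\mu_02^{\mathbb Z}$, so these ratios are bounded in terms of $s$ and $\mu_0$.

By (7), $\rho_k\le3/4$ implies $W_k\le4s$, and $\rho_k\le\eta$ implies $W_k\le4s/3$. As $s^2>2$, relations (7) and (8) provide $\mu_*>0$ and $\theta<1$, depending only on $s$, with the following properties:

(i) if $\mu_k\le4\mu_*$ and $\rho_k>3/4$, then $W_k>3s$ and $W_{k+1}\le\theta W_k$;

(ii) if $\mu_k\le\mu_*$ and $\rho_k\le3/4$, then $W_{k+1}\le2s$, and hence $\rho_{k+1}\le3/4$.

By (i), every run of consecutive halvings is finite. By (ii), every late run starts with a parameter in $(\mu_*,8s)$, and the step before it has $W_k\le4s$. A bounded number of halvings brings the parameter below $4\mu_*$, and $W_k$ remains bounded meanwhile. Then (i) bounds the length of the run by some $j=j(s,\mu_0)$. If there are infinitely many runs, it follows that $\liminf\mu_k\ge2^{-j}\mu_*$.

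Otherwise $\mu_k$ is eventually constant and all late steps are accepted. Then $u_k\to0$ forces this constant to be at least $(s-1)/2$. $\square$

## 3. A lower bound for every parameter rule.

The logarithm of the modulus of (4) is $\varphi_t(\beta/\mu)$, where
$$\varphi_t(u)=\ln|1-tu|-\ln(1+u).$$
The next lemma is the origin of equation (2).

**Lemma 3.1.** *With $\gamma$ given by (2),*
$$\int_0^\infty u^{-\gamma-1}\varphi_t(u)\,du=\frac{\pi}{\gamma\sin\pi\gamma}\begin{cases}(t/s)^\gamma-1,&t\ge0,\\ |t|^\gamma-1,&t<0.\end{cases}\tag{9}$$
*Let $\sigma$ be the probability measure $\gamma(\kappa^\gamma-1)^{-1}\beta^{-\gamma-1}d\beta$ on $[1/\kappa,1]$. Then, for every $\mu\in[0,\infty]$,*
$$\int\ln\left|\frac{\mu-s\beta}{\mu+\beta}\right|d\sigma(\beta)\ge-\frac{\ln s}{\kappa^\gamma-1}.\tag{10}$$

**Proof.** Formula (9) follows by scaling from (2) and the classical integrals
$$\int_0^\infty\frac{\ln(1+u)}{u^{\gamma+1}}\,du=\frac{\pi}{\gamma\sin\pi\gamma},\qquad\int_0^\infty\frac{\ln|1-u|}{u^{\gamma+1}}\,du=\frac{\pi\cos\pi\gamma}{\gamma\sin\pi\gamma}.$$
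Inequality (10) is trivial for $\mu=0$ and $\mu=\infty$, so let $0<\mu<\infty$. The function $\varphi_s$ is negative on $(0,2/(s-1))$ and positive beyond this interval, and its integral (9) vanishes. Hence $\int_v^\infty u^{-\gamma-1}\varphi_s(u)\,du\ge0$ for every $v>0$. Using this fact and $\varphi_s\le\ln s$, we get
$$\int_{1/\kappa}^1\beta^{-\gamma-1}\varphi_s(\beta/\mu)\,d\beta\ge-\int_1^\infty\beta^{-\gamma-1}\varphi_s(\beta/\mu)\,d\beta\ge-\frac{\ln s}{\gamma}.\qquad\square$$

In the following theorem, the problem and the initial point are fixed before the parameters are chosen. It therefore applies to all adaptive rules, and rejected trial steps need not be counted.

**Theorem 3.2.** *Let $s>1$, $\kappa\ge2$ and $N\ge1$. There are a quadratic mapping $F:\mathbb R^n\to\mathbb R^{n+1}$, with $n\le K(s)N^2$, and an open set $\Omega\subset\mathbb R^n$ with the following properties. The function $f$ is strongly convex, Assumption 1 holds with $S=sB$, and $x^*\in\overline\Omega$. For every $x_0\in\Omega$ and all $\mu_0,\dots,\mu_{N-1}\in[0,\infty]$, the iterates $x_{k+1}=x_k+p_k$ satisfy*
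$$\|z_N\|\ge\tfrac12\,s^{-N/(\kappa^\gamma-1)}\|z_0\|.\tag{11}$$

**Proof.** Put
$$\omega=\frac{N\ln s}{\kappa^\gamma-1},\qquad R=1+2N\ln s+2\omega,\qquad n=\lceil2(N+1)R\rceil.$$
Define $\beta_i$ by $\sigma([1/\kappa,\beta_i])=(i-\frac12)/n$ for $1\le i\le n$, and let $\sigma_n$ be the uniform probability measure on these points. Every interval $E$ satisfies $\sigma_n(E)\ge\sigma(E)-1/n$. With $J=\operatorname{diag}(\sqrt{\beta_i})$, take
$$F(x)=\big(Jx,\ 1+\tfrac s2\|Jx\|^2\big).$$
Then $f$ is strongly convex, $x^*=0$, $B=J^2$ and $S=sB$.

Fix arbitrary parameters, and define
$$r(\beta)=\prod_{k=0}^{N-1}\frac{\mu_k-s\beta}{\mu_k+\beta},\qquad g=\max\big[0,\ 1+2(\ln|r|+\omega)\big].$$
We have $0\le g\le R$, and $g\le e^{2\omega}r^2$ because $1+y\le e^y$. By (10), $\int g\,d\sigma\ge1$.

For $y>0$, the set $\{g>y\}$ is the part of $[1/\kappa,1]$ where a certain polynomial of degree at most $2N$ is positive. It is therefore a union of at most $N+1$ intervals. Integration over $y\in(0,R)$ yields
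$$e^{2\omega}\int r^2\,d\sigma_n\ge\int g\,d\sigma_n\ge\int g\,d\sigma-\frac{(N+1)R}{n}\ge\frac12.$$
Thus the unit vector $\zeta=n^{-1/2}(1,\dots,1)^T$ satisfies $\|T_{\mu_{N-1}}\cdots T_{\mu_0}\zeta\|\ge e^{-\omega}/\sqrt2$.

The matrix product has norm at most $s^N$. By Lemma 2.1, $z_N=T_{\mu_{N-1}}\cdots T_{\mu_0}z_0+o(\|z_0\|)$ uniformly in the parameters. So (11) holds for all parameters whenever $z_0\ne0$ is small enough and $z_0/\|z_0\|$ is close enough to $\zeta$. $\square$

Consequently, any rule that guarantees a reduction of the error by the factor $\delta<1/2$ in $N$ steps, on all problems satisfying Assumption 1, must have
$$N\ge\frac{\kappa^\gamma-1}{\ln s}\,\ln\frac1{2\delta}.$$

**Remark 1.** Marquardt's scaling, which replaces $I$ in (1) by the diagonal of $B(x_k)$, does not avoid the bound. An orthogonal change of variables makes the diagonal of $B$ equal to $dI$ for some $d>0$. The scaled step then maps $z$ to $T_{d\mu}z+o(\|z\|)$ uniformly in $\mu$, and the same proof applies.

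## 4. An optimal cycle in the commuting case.

In this section $c,c_i,K,K_i$ denote positive constants depending only on $a$ and $s$. We first find a suitable distribution for the parameters.

**Lemma 4.1.** *There are $c_1$ and $v_0=v_0(a,s)\ge1$ with the following property. Let $\nu$ be the probability measure obtained by normalizing the sum of $\mu^{\gamma-1}d\mu$ on $[1/(v_0\kappa),2s]$ and an atom of mass $6(2s)^\gamma$ at $2s$. Then*
$$\int\varphi_t(\beta/\mu)\,d\nu(\mu)\le-c_1\kappa^{-\gamma}\qquad\text{for all }\beta\in[1/\kappa,1],\ t\in[a-1,s].$$

**Proof.** We claim that, for some $v_0\ge1$,
$$\int_0^vu^{-\gamma-1}\varphi_t(u)\,du\le-c_2v^{-\gamma}\qquad\text{for all }v\ge v_0,\ t\in[a-1,s].\tag{12}$$
Let $s_1=(1+s)/2$. For $t\ge s_1$, the integral (9) is nonpositive, and $\varphi_t(u)\ge\frac12\ln s_1$ for large $u$, uniformly in $t$. This gives (12) for these $t$. For $t\le s_1$, the integral (9) is at most $-c_3$, and
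$$-\int_v^\infty\frac{\varphi_t(u)}{u^{\gamma+1}}\,du\le\int_v^\infty\frac{\ln(1+u)}{u^{\gamma+1}}\,du+v^{-\gamma}\int_0^2\frac{\big|\ln|1-w|\big|}{w}\,dw.$$
The right side does not depend on $t$ and tends to $0$ as $v\to\infty$. The claim follows.

Put $\mu_-=1/(v_0\kappa)$. The substitution $u=\beta/\mu$ in (12), with $v=\beta/\mu_-$, gives
$$\int_{\mu_-}^\infty\mu^{\gamma-1}\varphi_t(\beta/\mu)\,d\mu\le-c_2\mu_-^\gamma.\tag{13}$$
For $0<u\le1/(2s)$ we have $\varphi_t(u)=\ln(1-\xi)$, where $\xi=(1+t)u/(1+u)\in(0,2/3]$. Hence
$$-2(1+t)u\le\varphi_t(u)\le-\tfrac23(1+t)u.$$
Since $\gamma<1/2$, it follows that
$$\int_{2s}^\infty\mu^{\gamma-1}\varphi_t(\beta/\mu)\,d\mu\ge-4(1+t)\beta(2s)^{\gamma-1}\ge6(2s)^\gamma\varphi_t\big(\beta/(2s)\big).$$
So (13) remains true when the part $\mu>2s$ is replaced by the atom. Dividing by the total mass, which is at most $(2s)^\gamma(6+1/\gamma)$, completes the proof. $\square$

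Let $q:[0,1]\to[\mu_-,2s]$ be the quantile function of $\nu$. It is continuous and nondecreasing.

**Theorem 4.2.** *There are $c$ and $K$ such that, for every $N\ge K\kappa^\gamma\ln\kappa$, the list $\mathcal L$ with entries $\lambda_k=q(k/(N+1))$, $1\le k\le N$, satisfies*
$$\|T(\mathcal L)\|\le\exp(-cN\kappa^{-\gamma})$$
*for every problem with $BS=SB$ that satisfies Assumption 1. On these problems Algorithm 1 converges locally with R-factor at most $\exp(-c\kappa^{-\gamma})$.*

**Proof.** Fix $\beta$ and $t$ as in (4), and put $\psi(y)=\varphi_t(\beta/q(y))$. By (4), there is $y_*\in[0,1]$ such that $\psi$ is nonincreasing on $[0,y_*]$ and nondecreasing on $[y_*,1]$.

The points $y_k=k/(N+1)$ divide $[0,1]$ into $N+1$ cells. If $y_k\le y_*$, then $\psi(y_k)$ is at most the mean of $\psi$ on the cell to the left of $y_k$. Otherwise it is at most the mean on the cell to the right. These comparisons use each cell once, except for one cell $E$. Lemma 4.1 therefore gives
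$$\sum_{k=1}^N\psi(y_k)\le-(N+1)c_1\kappa^{-\gamma}-(N+1)\int_E\psi\,dy.$$

Suppose that $\mu\le2s$ and $\varphi_t(\beta/\mu)<-w$ with $w>\ln3$. Then $\mu\ne2s$ and $|\mu-t\beta|\le(2s+1)e^{-w}$. An interval of length $d$ in $(0,\infty)$ has mass at most $d^\gamma/\gamma$ for the measure $\mu^{\gamma-1}d\mu$. Hence the set $\{\psi<-w\}$ has Lebesgue measure at most $K_1e^{-\gamma w}$ for all $w>0$, and
$$-(N+1)\int_E\psi\,dy\le\int_0^\infty\min\big[1,(N+1)K_1e^{-\gamma w}\big]\,dw\le K_2+\frac{\ln(N+1)}{\gamma}.$$
If $K$ is large enough, the right side is at most $\frac12c_1N\kappa^{-\gamma}$ for all $N\ge K\kappa^\gamma\ln\kappa$. This bounds every eigenvalue of the symmetric matrix $T(\mathcal L)$ as required, with $c=c_1/2$. The last assertion follows from Lemma 2.1. $\square$

The example of Theorem 3.2 has $BS=SB$. Thus $\kappa^{\gamma(s)}$ is the exact order of the worst-case number of iterations per digit on this class.

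## 5. Cycles for general problems.

If $BS\ne SB$, the matrices $T_\mu$ need not commute, and (4) is unavailable. We use palindromic lists, for which $T(\mathcal L)$ is symmetric, and argue with matrix inequalities. The first construction is designed for $s$ close to $1$. For $\tau>0$, put
$$Q_\tau=(I+\tau X)^{-1},\qquad|w|_\tau^2=w^TQ_\tau w.$$
The following lemma describes the effect of halving the parameter $\ell$ times in succession.

**Lemma 5.1.** *Let Assumption 1 hold, and let $\ell\ge1$ be an integer with $\ell(s-1)\le a/120$. For $\tau>0$, put $\mu_k=2^{-k}\tau$, $\tau'=\mu_\ell$ and $P=T_{\mu_\ell}\cdots T_{\mu_1}$. Then, for all $w$,*
$$\|w\|^2-\|Pw\|^2\ge\frac{11a}{120}|w|_{\tau'}^2-\frac a6|w|_\tau^2.$$

**Proof.** Let $w_0=w$, $h_k=-M_{\mu_k}w_{k-1}$, $w_k=w_{k-1}+h_k$ and $d_k=w_k-w$. Put $A'=A-(1+s)^{-1}I$, so that $0\preceq A'\preceq a^{-1}I$, and define
$$D_k=h_k^T(A'+\mu_kX)h_k,\qquad D=\sum_{k=1}^\ell D_k,\qquad R=\frac{s-1}{s+1}\sum_{k=1}^\ell\|h_k\|^2.$$
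From $w_{k-1}=-(A+\mu_kX)h_k$ we obtain
$$\|w_{k-1}\|^2-\|w_k\|^2=2D_k-\frac{s-1}{s+1}\|h_k\|^2.\tag{14}$$
Thus $\|w\|^2-\|Pw\|^2=2D-R$. We also have
$$\|X^{1/2}d_k\|\le\sum_{i\le k}(D_i/\mu_i)^{1/2}.\tag{15}$$

We first bound $D$ from below. Let $G_k=(Q_{\mu_k}-Q_{2\mu_k})^{1/2}$. The matrix $G_k^2$ is the function $y/[(1+y)(1+2y)]$ evaluated at $\mu_kX$, so
$$G_k^2\preceq\tfrac12I,\qquad G_k^2\preceq\mu_kX,\qquad G_k^2\big[(1+s)^{-1}I+\mu_kX\big]^2\preceq\tfrac12\mu_kX.$$
Since $-w_{k-1}=A'h_k+[(1+s)^{-1}I+\mu_kX]h_k$, it follows that
$$\|G_kw_{k-1}\|\le\Big(\frac{h_k^TA'h_k}{2a}\Big)^{1/2}+\Big(\frac{\mu_kh_k^TXh_k}{2}\Big)^{1/2}\le(D_k/a)^{1/2}.$$
By (15), $\|G_kd_{k-1}\|\le\sum_{i<k}2^{-(k-i)/2}D_i^{1/2}$. Now $w=w_{k-1}-d_{k-1}$ and $\sum_{j\ge1}2^{-j/2}=1+\sqrt2$. Young's convolution inequality gives
$$|w|_{\tau'}^2-|w|_\tau^2=\sum_{k=1}^\ell\|G_kw\|^2\le\big(a^{-1/2}+1+\sqrt2\big)^2D\le\frac{12}{a}D.\tag{16}$$

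Next we bound $R$. Put $e_k^2=d_k^T(I+\tau'X)d_k$ and $\bar e=\max_ke_k$. By (15) and the Cauchy-Schwarz inequality, $\tau'd_k^TXd_k\le2\sum_{i\le k}D_i$. Summing (14) up to $k$, we get
$$e_k^2\le\|d_k\|^2+2\sum_{i\le k}D_i\le-2w^Td_k+R\le2|w|_{\tau'}\,\bar e+R.$$
Since $\|h_k\|\le2\bar e$, we have $R\le2\ell(s-1)\bar e^2\le a\bar e^2/60$. Hence $\bar e\le\frac{120}{59}|w|_{\tau'}$, and so $R\le\frac{9a}{120}|w|_{\tau'}^2$. Together with (16), this proves the lemma. $\square$

**Theorem 5.2.** *Let $\ell\ge1$ be an integer with $\ell(s-1)\le a/120$. There is a list $\mathcal L$ of length at most $6\ell(s\kappa/a)^{1/\ell}$ such that $\|T(\mathcal L)\|\le1-a/24$ for every problem satisfying Assumption 1.*

**Proof.** Put $\tau_j=2^{-j\ell}s$, and define by concatenation
$$\mathcal L_0=(s),\qquad\mathcal L_{j+1}=\Big(\mathcal L_j,\ \frac{\tau_j}2,\dots,\frac{\tau_j}{2^\ell},\ \frac{\tau_j}{2^\ell},\dots,\frac{\tau_j}2,\ \mathcal L_j\Big).$$
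We prove by induction that $C_j=T(\mathcal L_j)$ satisfies
$$0\preceq C_j\preceq I-\frac a{12}Q_{\tau_j}.\tag{17}$$
For $j=0$, the inequality $B+sI\succeq H$ gives $T_s\succeq0$, and (3) gives $M_s\succeq aQ_s$.

Assume (17) for $j$. We have $C_{j+1}=C_jP^TPC_j\succeq0$, where $P$ is the matrix of Lemma 5.1 for $\tau=\tau_j$. Let $w=C_jz$. Since $1-y^2\ge(1-y)^2+2y^2(1-y)$ on $[0,1]$,
$$\|z\|^2-\|w\|^2\ge\|z-w\|^2+2w^T(I-C_j)w\ge\|z-w\|^2+\frac a6|w|_{\tau_j}^2.$$
Add the inequality of Lemma 5.1 and put $\theta=11a/120$. Using $|z|_{\tau_{j+1}}\le\|z-w\|+|w|_{\tau_{j+1}}$, we obtain
$$z^T(I-C_{j+1})z\ge\|z-w\|^2+\theta|w|_{\tau_{j+1}}^2\ge\frac{\theta}{1+\theta}|z|_{\tau_{j+1}}^2.$$
As $\theta/(1+\theta)\ge11a/131\ge a/12$, the induction is complete.

Take $j=\lceil\ell^{-1}\log_2(s\kappa/a)\rceil$. Then $Q_{\tau_j}\succeq\frac12I$ by (3), and (17) gives the norm bound. The length of $\mathcal L_j$ is $(2\ell+1)2^j-2\ell\le6\ell(s\kappa/a)^{1/\ell}$. $\square$

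The second construction works for every $s$. Its key lemma uses a variational bound for an inverse that is familiar from the theory of subspace corrections [16].

**Lemma 5.3.** *Let $C$ and $M$ be symmetric, with $0\preceq C\prec I$ and $M\succ0$. Suppose that $U=C(I-C)^{-1}$ satisfies $U\preceq4M^{-1}$. Then $V=C^2(I-M)C^2$ satisfies $\|V\|<1$ and*
$$V^2(I-V^2)^{-1}\preceq\tfrac18M^{-1}+\tfrac1{32}U.$$

**Proof.** The hypothesis gives $U^{1/2}MU^{1/2}\preceq4I$. Since $C^2=C^{3/2}(I-C)^{1/2}U^{1/2}$, we get $C^2MC^2\preceq4C^3(I-C)$, and hence $V\succeq5C^4-4C^3$. For real $y$ and $d=y-\frac12$,
$$19-y(4-5y)(16+35y^2)=175d^2\big(d+\tfrac35\big)^2+\tfrac{139}2d^2-\tfrac32d+\tfrac7{16}>0.$$
Therefore $1-4y^3+5y^4\ge16(1+y^2)/(16+35y^2)$. It follows that $I+V\succ0$ and
$$(I+V)^{-1}\preceq I+\tfrac{19}{16}C^2(I+C^2)^{-1}.\tag{18}$$

Next, $I-V=(I-C^4)+C^2MC^2\succ0$. If $v=u+C^2w$, then
$$v^T(I-V)^{-1}v=\max_\xi\big[2\xi^Tv-\xi^T(I-V)\xi\big]\le u^T(I-C^4)^{-1}u+w^TM^{-1}w.$$
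Choose $w=v/2$ and $u=(I-C^2/2)v$. For $0\le y<1$ we have $y/(1+y)\ge y^2/(1+y^2)$ and
$$\frac{(1-y^2/2)^2}{1-y^4}=1+\frac{y}{16(1-y)}-\frac{y}{16(1+y)}-\frac{9y^2}{8(1+y^2)}.$$
Consequently
$$(I-V)^{-1}\preceq\tfrac14M^{-1}+I+\tfrac1{16}U-\tfrac{19}{16}C^2(I+C^2)^{-1}.\tag{19}$$
Add (18) and (19), and use $(I+V)^{-1}+(I-V)^{-1}=2I+2V^2(I-V^2)^{-1}$. $\square$

**Theorem 5.4.** *There is a list $\mathcal L$ of length at most $11(s\kappa)^{3/4}$ such that $\|T(\mathcal L)\|\le1-a/3$ for every problem satisfying Assumption 1.*

**Proof.** Put $\tau_j=16^{-j}s$ and $\mathcal L_0=(s)$. Let $\mathcal L_{j+1}$ consist of two consecutive copies of
$$(\mathcal L_j,\ \mathcal L_j,\ \tau_j/4,\ \mathcal L_j,\ \mathcal L_j).$$
We claim that $C_j=T(\mathcal L_j)$ satisfies $0\preceq C_j\prec I$ and
$$U_j:=C_j(I-C_j)^{-1}\preceq A+\tau_jX.$$
For $j=0$, we have $0\preceq T_s\prec I$ as before, and $U_0=A+sX-I$. If the claim holds for $j$, then Lemma 5.3 applies with $C=C_j$ and $M=M_{\tau_j/4}$, and $C_{j+1}=V^2$. Hence
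$$U_{j+1}\preceq\tfrac18\big(A+\tfrac14\tau_jX\big)+\tfrac1{32}(A+\tau_jX)\preceq A+\tau_{j+1}X.$$

Take $j=\lceil\log_{16}(s\kappa)\rceil$. Then $U_j\preceq(2/a)I$ by (3), so $\|C_j\|\le2/(2+a)\le1-a/3$. The length of $\mathcal L_j$ is $(9\cdot8^j-2)/7\le11(s\kappa)^{3/4}$. $\square$

When $240(s-1)/a<3/4$, apply Theorem 5.2 with $\ell=\lfloor a/(120(s-1))\rfloor$; otherwise apply Theorem 5.4. By Lemma 2.1, Algorithm 1 then needs asymptotically
$$O\big(\kappa^{\min[3/4,\ 240(s-1)/a]}\big)$$
iterations per digit on every problem satisfying Assumption 1, with a constant depending only on $a$ and $s$. Since $\gamma(s)\sim2(s-1)/\pi^2$, Theorem 3.2 shows that the order $s-1$ of this exponent cannot be improved.

## 6. Conclusions.

Once the relative curvature bound $s$ exceeds $1$, no choice of the LM parameter removes the condition number from the worst-case local rate. Adjusting the parameter nevertheless gains a power of $\kappa$. The best exponent is the root of $s^\gamma\cos\pi\gamma=1$ on commuting problems. On general problems it lies between this root and $\min[3/4,\,240(s-1)/a]$.

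Two questions remain. The first is the exact exponent without commutativity, which we have not determined. The second concerns adaptivity. Our cycles use bounds on the spectrum and may increase $f$ at intermediate steps, while Theorem 2.2 shows that PALM and MPALM can miss the gain entirely. It would be useful to know whether some other rule based on the ratio $\rho_k$ attains the exponent $\gamma(s)$ without such information.
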